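\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\toP}{\stackrel{\Prob}{\to}}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\hw}{\hat{\w}}
\newcommand{\bw}{\bar{\w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
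\newcommand{\z}{\mathbf{z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\veta}{\boldsymbol{\eta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Two Normal Equations Give Universality\\ of Random Features under Spiked Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random feature model is a two-layer network in which only the readout is trained. For Gaussian inputs with a growing covariance spike, Demir and Do\u{g}an showed that its training and generalization errors depend on the activation only through the second moments of the features and the label. They deduced an equivalent noisy polynomial model. We give a short, self-contained proof of both results. It tests the empirical and population normal equations against each other's solutions, which reduces the problem to one law of large numbers for leave-one-out residuals. It needs no Lindeberg replacement, perturbed objective, or anisotropic resolvent law, and it covers every odd activation of polynomial growth, smooth or not. The differences between the errors are shown to vanish without the two auxiliary suppositions of the original theorems and without their condition on the input--label correlation. We also show that the errors have limits when the parameters of the data do, and may fail to have limits otherwise.
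\end{abstract}

\section{Introduction}

Random feature models (RFMs)~\cite{RR} are usually analyzed by replacing the activation with a simpler one that has the same low-order moments. Demir and Do\u{g}an~\cite{DD} justified this replacement for inputs whose covariance has a spike that grows with the dimension. This paper gives a simpler proof of their result, built on the following observation.
\begin{quote}
\emph{For ridge regression, universality follows from the consistency of leave-one-out cross-validation, once the leverages concentrate.}
\end{quote}

\paragraph{Random feature regression under spiked covariance}
Given unit vectors $\bgamma,\bxi\in\R^n$ with alignment $\alpha:=\bgamma^T\bxi$, the data are
\begin{equation}\label{eq:data}
\x\sim\Normal(0,\bC),\qquad \bC:=\I_n+\theta\bgamma\bgamma^T,\qquad
y:=\sigma_*\Big(\frac{\bxi^T\x}{\sqrt{1+\theta\alpha^2}}\Big).
\end{equation}
A matrix $\F\in\R^{k\times n}$ and an activation $\sigma$ produce the features $\ba:=\sigma(\F\x)$. With $m$ independent samples and a fixed $\lambda>0$, the training error is
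\begin{equation}\label{eq:train}
\cT_\sigma:=\min_{\w\in\R^k}\ \frac1m\sum_{i=1}^m(y_i-\w^T\ba_i)^2+\lambda\|\w\|^2 ,
\end{equation}
and $\hw_\sigma$ denotes the minimizer. The generalization error is $\cG_\sigma:=\cR_\sigma(\hw_\sigma)$, where, for fixed $\F$,
\[
\cR_\sigma(\w):=\E(y-\w^T\ba)^2=\E y^2-2\bs_\sigma^T\w+\w^T\Sig_\sigma\w,
\qquad \Sig_\sigma:=\E[\ba\ba^T],\quad \bs_\sigma:=\E[\ba y].
\]
We drop the subscript when only one activation is involved. Universality means that $\cT$ and $\cG$ depend asymptotically on $\sigma$ only through $(\Sig,\bs)$.

\paragraph{The proof and its mechanism}
Each training residual $r_i:=y_i-\hw^T\ba_i$ is close to a common multiple $\kappa$ of the corresponding leave-one-out residual. Consider the population problem
\begin{equation}\label{eq:pop}
\bar\cT:=\min_{\w\in\R^k}\ \kappa\cR(\w)+\lambda\|\w\|^2,
\end{equation}
with minimizer $\bw$. The normal equations of \eqref{eq:train} and \eqref{eq:pop} give the exact identity
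\begin{equation}\label{eq:key}
\cT-\bar\cT=\frac1m\sum_{i=1}^m r_i\,(y_i-\bw^T\ba_i)-\kappa\,\E_0\big[(y_0-\hw^T\ba_0)(y_0-\bw^T\ba_0)\big],
\end{equation}
where $\E_0$ averages over a fresh sample $(\ba_0,y_0)$. The right side is asymptotically $\kappa$ times the error of a cross-validation estimate, so it tends to zero. This argument does not use the form of the label. Taking the features themselves as labels gives the equation that determines $\kappa$. Finally, cross-validation expresses $\cG$ through $\cT$ and its derivative in $\lambda$.

\paragraph{Contributions}
\begin{enumerate}
\item \textbf{A short proof of universality.} We prove \cite[Theorem 1]{DD} from \eqref{eq:key}. The moments may match at any rate. The auxiliary suppositions S.7 and S.8 of \cite{DD} are not needed to compare the generalization errors.
\item \textbf{The noisy polynomial model without a correlation condition.} We deduce \cite[Theorem 2]{DD} for every degree and every alignment. In particular, degree one always suffices under the standing suppositions.
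\item \textbf{Existence of the limits.} A separate calculation, not used in the two items above, shows that the errors converge when $\theta$ and $\theta\alpha^2$ have limits in $[0,\infty]$. It also shows that some such condition is necessary.
\end{enumerate}

\section{Related Work}

\paragraph{Lindeberg replacement}
Hu and Lu~\cite{HL} proved universality of RFMs for isotropic inputs by exchanging the samples one at a time, and Montanari and Saeed~\cite{MoS} treated general empirical risk minimization. The proof in \cite{DD} adapts \cite{HL} to the spiked model. It perturbs the objective by two parameters, passes to smooth test functions, and controls each exchange by exponential concentration. These methods have the advantage of extending to other losses. The theorems of \cite{DD} concern the square loss, for which \eqref{eq:key} replaces all of these steps. From \cite{HL,DD} we retain the conditioning on an admissible feature matrix and the linearized forms of $\Sig$ and $\bs$, which we prove again.

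\paragraph{Deterministic equivalents}
A second route computes the errors from resolvents \cite{LLC,MM,LP}. The closest result is that of Schr\"oder, Dmitriev, Cui and Loureiro~\cite{SDCL}, who express the test error through second moments for Lipschitz features with bounded covariance. They use the Hanson--Wright inequality, an anisotropic Marchenko--Pastur law, and equivalents for products of resolvents. Misiakiewicz and Saeed~\cite{MiS} obtain dimension-free bounds under tail assumptions on linear and quadratic forms. Recent work treats data augmentation~\cite{MDH} and local laws~\cite{FMPW}. The formulas \eqref{eq:A}--\eqref{eq:C} below are familiar from this literature, which also supplies rates that we do not. Our derivation estimates a single resolvent trace. That weak concentration of quadratic forms suffices for the Marchenko--Pastur equation is known from Bai and Zhou~\cite{BZ} and Yaskov~\cite{Y}, and Lemma~\ref{lem:kappa} is the usual first step of such arguments.

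\paragraph{Cross-validation and stability}
Relation \eqref{eq:B} is the consistency of generalized cross-validation~\cite{GHW}, studied in high dimensions in \cite{PWRT,PRT,WHS,MiS}. The leave-two-out argument in Lemma~\ref{lem:lln} goes back to Rogers and Wagner~\cite{RW}; see also \cite{BE}. Summing over a basis of targets to determine $\kappa$ resembles the conservation law of Simon et al.~\cite{SDKD}. What we add is the use of \eqref{eq:key}, through which one stability lemma yields the training error, the equation for $\kappa$, and the generalization error.

\section{Preliminaries}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $Z$ for a standard Gaussian variable, and $H_j$ for the probabilists' Hermite polynomials. Limits are taken as $n\to\infty$, and the constants $c,C>0$ do not depend on $n$. A sequence of random variables \emph{has bounded moments} if each of its absolute moments is $\bigO(1)$. This property passes to sums and products, and to averages of terms for which it holds uniformly. We put
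\[
\bu:=\F\x,\qquad \K:=\F\bC\F^T,\qquad \veta:=\frac{\F\bC\bxi}{\sqrt{1+\theta\alpha^2}} .
\]
Given $\F$, the vector $\bu$ is $\Normal(0,\K)$, and $\veta$ is its covariance with the argument of $\sigma_*$.

\paragraph{Suppositions}
\begin{enumerate}[label=S.\arabic*]
\item The unit vectors $\bgamma$ and $\bxi$ are deterministic.
\item The input follows \eqref{eq:data}, with $\theta\asymp n^\beta$ for some $\beta\in[0,1/2)$.
\item The label follows \eqref{eq:data}, with $\sigma_*$ a fixed measurable function of polynomial growth.
\item The ratios $n/m$ and $n/k$ have limits in $(0,\infty)$.
\item The rows $\f_i$ of $\F$ are independent $\Normal(0,\I_n/(n+\theta))$ vectors, independent of the data.
\item The activation acts by $\sigma(\bu)=\varphi(\bu)+\nu\z$. Here $\varphi$ is a fixed odd measurable function of polynomial growth, applied entrywise, $\nu\ge0$ is fixed, and $\z\sim\Normal(0,\I_k)$ is drawn independently for every training or test sample.
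\end{enumerate}
We set $\mu_j:=\E[H_j(Z)\varphi(Z)]$, $\ \mu_*^2:=\E\varphi(Z)^2+\nu^2-\mu_1^2$ and $\tilde\mu_1:=\E[Z\sigma_*(Z)]$.

\paragraph{Discussion of assumptions}
These are the suppositions of \cite{DD}, with the noise made explicit in S.6 so that the surrogate models are included. For the generalization error, \cite{DD} adds two suppositions about
\[
\Phi(\tau_1,\tau_2):=\inf_{\w}\Big\{\sum_{i=1}^m(y_i-\w^T\ba_i)^2+m\lambda\|\w\|^2+\tau_1k\,\w^T\Sig\w+\tau_2k\,\bs^T\w\Big\}.
\]
The first, S.7, is a strong convexity condition that we never use. The second, S.8, says that $\Phi/k$ converges in probability near the origin to a function that has partial derivatives at the origin. We read ``near'' as a fixed neighborhood, so that these derivatives make sense. For us S.8 is only one way of ensuring that limits exist.

\paragraph{Standard tools}
We use four textbook facts; see \cite{OD} for the first two and \cite{BLM} for the others.
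\begin{itemize}
\item \emph{Mehler's formula.} If $Z,Z'$ are jointly Gaussian and standard with correlation $\rho$, and $f,g$ are square integrable, then $\E[f(Z)g(Z')]=\sum_j\rho^j\,\E[fH_j]\,\E[gH_j]/j!$. For odd $f$ the terms $j=0,2$ vanish, so Cauchy--Schwarz gives
\begin{equation}\label{eq:mehler}
\big|\E[f(Z)g(Z')]-\rho\,\E[Zf(Z)]\,\E[Zg(Z)]\big|\le|\rho|^3\big(\E f(Z)^2\,\E g(Z)^2\big)^{1/2}.
\end{equation}
\item \emph{Hypercontractivity.} A polynomial $X$ of degree at most $L$ in a Gaussian vector satisfies $\E X^4\le9^L(\E X^2)^2$.
\item \emph{Poincar\'e's inequality.} If $\mathbf g\sim\Normal(0,\mathbf V)$ and $f$ is a polynomial, then $\Var f(\mathbf g)\le\|\mathbf V\|\,\E\|\nabla f(\mathbf g)\|^2$.
\item \emph{The Efron--Stein inequality.} If $X$ is a square integrable function of independent variables and $X_j$ is a function of all but the $j$-th, then $\Var X\le\sum_j\E(X-X_j)^2$.
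\end{itemize}

\section{Main Results}

We first compare two activations with matched moments. We then apply the comparison to Hermite truncations, and finally to the noisy linear model.

\subsection{Universality under Spiked Data}

\begin{theorem}\label{thm:univ}
Suppose that S.1--S.6 hold for two activations $\sigma$ and $\hat\sigma$, and that
\begin{equation}\label{eq:match}
\|\Sig_\sigma-\Sig_{\hat\sigma}\|+\|\bs_\sigma-\bs_{\hat\sigma}\|\toP0 .
\end{equation}
Then
\begin{enumerate}[label=(\roman*)]
\item $\cT_\sigma-\cT_{\hat\sigma}\toP0$;
\item $\cG_\sigma-\cG_{\hat\sigma}\toP0$;
\item if S.8 holds, or if $\theta$ and $\theta\alpha^2$ have limits in $[0,\infty]$, then both training errors converge in probability to a constant $e_\cT\ge0$, and both generalization errors to a constant $e_\cG\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\delta_n\to0$ such that, with probability tending to one, $\F$ is admissible (Appendix~\ref{app:adm}) and the left side of \eqref{eq:match} is at most $\delta_n$. It suffices to prove (i) and (ii) along every deterministic sequence of such matrices, since the convergence is then uniform over them.

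Along such a sequence, Appendix~\ref{app:core} provides for each activation a deterministic $\kappa=\kappa_n\in[c,1]$ such that
\begin{align}
\cT-\bar\cT&\toP0,\label{eq:A}\\
\cT-\lambda\|\hw\|^2-\kappa^2\cG&\toP0,\label{eq:B}\\
\Psi(\kappa)&\to1,\qquad\text{where }\Psi(t):=t+\tfrac1m\tr\big[\I-\lambda(t\Sig+\lambda\I)^{-1}\big].\label{eq:C}
\end{align}

\emph{Training error.} The function $\Psi(t)-t$ is nondecreasing, and $|\Psi_\sigma-\Psi_{\hat\sigma}|\le k\delta_n/(m\lambda)$ on $[0,1]$. Thus \eqref{eq:C} gives
\[
|\kappa_\sigma-\kappa_{\hat\sigma}|\le|\Psi_\sigma(\kappa_\sigma)-\Psi_\sigma(\kappa_{\hat\sigma})|\to0 .
\]
Comparison with $\w=0$ in \eqref{eq:pop} shows that
\begin{equation}\label{eq:barw}
\cR(\bw)\le\E y^2,\qquad\lambda\|\bw\|^2\le\E y^2 .
\end{equation}
The two population objectives therefore differ by $o(1)$ at either minimizer. Hence $\bar\cT_\sigma-\bar\cT_{\hat\sigma}\to0$, and \eqref{eq:A} proves (i), for every $\lambda>0$.

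\emph{Generalization error.} Put $Y:=\frac1m\sum_iy_i^2$, $\bv:=\frac1m\sum_iy_i\ba_i$, $\bS:=\frac1m\sum_i\ba_i\ba_i^T$ and $\Q:=(\bS+\lambda\I)^{-1}$. Then
\begin{equation}\label{eq:ridge}
\hw=\Q\bv,\qquad \cT=Y-\bv^T\Q\bv,\qquad \hw^T\bS\hw+\lambda\|\hw\|^2=Y-\cT\le Y .
\end{equation}
So $\partial_\lambda\cT=\|\hw\|^2$ and $|\partial_\lambda^2\cT|=2\hw^T\Q\hw\le2Y/\lambda^2$. For $h>0$, Taylor's formula gives
\begin{equation}\label{eq:deriv}
\Big|\|\hw\|^2-\frac{\cT(\lambda+h)-\cT(\lambda)}h\Big|\le\frac{hY}{\lambda^2}.
\end{equation}
Apply (i) at $\lambda$ and $\lambda+h$, and then let $h\to0$. This yields $\|\hw_\sigma\|^2-\|\hw_{\hat\sigma}\|^2\toP0$. Since $0\le\cT-\lambda\|\hw\|^2\le Y$ and $\kappa\ge c$, relation \eqref{eq:B} proves (ii).

Part (iii) now concerns a single activation. It is proved in Appendix~\ref{app:limits}.
\end{proof}

\begin{remark}
In \cite{DD} the conclusion is worded as convergence to a common value, while the argument there transfers convergence from one model to the other. Parts (i) and (ii) imply that transfer. Part (iii) gives the common values, for example whenever $\alpha$ is fixed and $\theta=cn^\beta$. Under S.1--S.6 alone the training error need not converge, because $\alpha$ may oscillate with $n$. Appendix~\ref{app:limits} gives an example.
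\end{remark}

\subsection{The Equivalent Noisy Polynomial Model}

Following \cite{DD}, truncate the Hermite expansion and restore the lost variance as noise:
\[
\hat\sigma_l(\bu):=\sum_{j<l}\frac{\mu_j}{j!}H_j(\bu)+\mu_l^*\,\z,\qquad
(\mu_l^*)^2:=\mu_1^2+\mu_*^2-\sum_{j<l}\frac{\mu_j^2}{j!}.
\]

\begin{theorem}\label{thm:poly}
Under S.1--S.6, conclusions (i)--(iii) of Theorem~\ref{thm:univ} hold for $\sigma$ and $\hat\sigma_l$, for every fixed $l\ge2$.
\end{theorem}

\begin{proof}
The even coefficients $\mu_j$ vanish, so $\hat\sigma_l$ satisfies S.6. It has the same $\mu_1$ and $\mu_*$ as $\sigma$. Lemmas~\ref{lem:adm}, \ref{lem:cov} and~\ref{lem:cross} then give \eqref{eq:match}.
\end{proof}

\paragraph{Interpretation: the role of $\eta$}
Theorem 2 of \cite{DD} also assumes $\eta:=\max_i|\eta_i|\le Cn^{-1/l}$. For $l\ge2$ we do not need this. For $l=1$ it fails with probability tending to one, because $\eta_1$ is Gaussian with variance at least $1/(n+\theta)$.

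\subsection{The Linear Regime}

The case $l=2$ reads as follows.

\begin{corollary}
Under S.1--S.6, and for every alignment $\alpha$, the RFM has asymptotically the same training and generalization errors as the model with features $\mu_1\F\x+\mu_*\z$.
\end{corollary}

A nonlinear regime that persists as $n\to\infty$ must therefore lie outside S.1--S.6. This is compatible with the theorems of \cite{DD}, whose criterion for linearity is only sufficient. We make no claim about finite $n$, about $\theta=n^{1/2}$, or about activations such as ReLU, all of which occur in the experiments there.

\section{Conclusion}

Universality of random feature ridge regression under spiked covariance follows from the identity \eqref{eq:key} and leave-one-out stability. The argument needs two properties of the features: quadratic forms concentrate, and squared residuals are uniformly integrable. One polynomial approximation gives both, together with a bound on the estimator along the spike.

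\appendix

\section{Proof of Universality: the Three Relations}\label{app:core}

We prove \eqref{eq:A}--\eqref{eq:C} along a deterministic sequence of admissible matrices. We use Appendices~\ref{app:adm} and~\ref{app:cov}, which do not depend on this one. They show that $\|\K\|$ and $\|\Sig\|$ are $o(\sqrt m)$ and that $K_{jj}\to1$ uniformly in $j$. In particular, the coordinates of $\ba$ have bounded moments, uniformly in the coordinate.

\emph{In this appendix the label $y$ may be any function of $(\x,\z)$, depending on $n$, that has bounded moments.}

A subscript $\setminus i$ means that sample $i$ is deleted from $\bS$ and $\bv$, with the factor $1/m$ retained. Thus $\hw_{\setminus i}$ is the ridge estimator for $m-1$ samples and penalty $\lambda m/(m-1)\ge\lambda$, and the bounds proved for $\hw$ apply to it too. Define
\[
e_i:=y_i-\hw_{\setminus i}^T\ba_i,\qquad q_i:=\tfrac1m\ba_i^T\Q_{\setminus i}\ba_i,\qquad
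\kappa_i:=\frac1{1+q_i},\qquad\kappa:=\E\kappa_1 .
\]
The number $\kappa$ does not depend on the label. By Jensen's inequality, $\kappa\ge(1+\tr\Sig/(m\lambda))^{-1}\ge c$. The classical leave-one-out identities are
\begin{equation}\label{eq:loo}
\hw=\hw_{\setminus i}+\tfrac1m r_i\Q_{\setminus i}\ba_i,\qquad r_i=\kappa_ie_i,\qquad \tfrac1m\ba_i^T\Q\ba_i=1-\kappa_i .
\end{equation}
The first rearranges $(\bS+\lambda\I)\hw=\bv$. The second follows from it on multiplying by $\ba_i^T$, and the third is the Sherman--Morrison formula.

\begin{lemma}\label{lem:features}
\begin{enumerate}[label=(\alph*)]
\item Uniformly over symmetric $\M$ with $\|\M\|\le1$, we have $\E|\ba^T\M\ba-\tr(\Sig\M)|=o(m)$.
\item If $\w$ is independent of $(\x,\z)$ and $\|\w\|^2+\w^T\Sig\w$ has bounded moments, then the sequence $(\w^T\ba)^2$ is uniformly integrable.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$. Truncate the Hermite expansion of $\varphi$ at an order $L\ge1$ so large that the resulting polynomial $P$ satisfies $\E(\varphi-P)(Z)^2<\delta$. Write
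\[
\ba=\bp+\bh,\qquad\bp:=P(\bu)+\nu\z,\qquad\bh:=(\varphi-P)(\bu).
\]
The function $\varphi-P$ is odd, has polynomial growth, and has first Hermite coefficient zero. Lemma~\ref{lem:cov}, applied to it, gives $\E[\bh\bh^T]\preceq\delta\I$ for large $n$.

(a) We have $\E|\ba^T\M\ba-\bp^T\M\bp|\le\E\big[\|\bh\|\,\|2\ba-\bh\|\big]\le C\sqrt\delta\,m$, with $C$ independent of $\delta$. Poincar\'e's inequality for $(\bu,\z)$ gives
\[
\Var(\bp^T\M\bp)\le4(1+\|\K\|)\,\E\Big[\big(\nu^2+\max_jP'(u_j)^2\big)\|\bp\|^2\Big]=o(m^2).
\]
The last step uses $\|\K\|=o(\sqrt m)$ and Cauchy--Schwarz, with $\E\sum_jP'(u_j)^4=\bigO(m)$ and $\E\|\bp\|^4=\bigO(m^2)$. The expectation in (a) is thus at most $2C\sqrt\delta\,m+o(m)$, and $\delta$ is arbitrary.

(b) Condition on $\w$. Then $\E(\w^T\bh)^2\le\delta\,\E\|\w\|^2\le C\delta$, and hypercontractivity gives
\[
\E(\w^T\bp)^4\le9^L\,\E\big(2\w^T\Sig\w+2\delta\|\w\|^2\big)^2=\bigO(1).
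\]
So $\w^T\ba$ is eventually within any prescribed $L^2$ distance of a sequence bounded in $L^4$. This implies (b).
\end{proof}

\begin{lemma}\label{lem:kappa}
$\E|\kappa_1-\kappa|\to0$.
\end{lemma}

\begin{proof}
Let $X:=\frac1m\tr(\Sig\Q_{\setminus1})$. Lemma~\ref{lem:features}(a), applied conditionally with $\M=\lambda\Q_{\setminus1}$, gives $\E|q_1-X|\to0$. Deleting one more sample changes $\Q_{\setminus1}$ by a matrix of rank at most one and norm at most $1/\lambda$. It therefore changes $X$ by at most $\|\Sig\|/(m\lambda)$. By Efron--Stein, $\Var X\le\|\Sig\|^2/(m\lambda^2)\to0$. Since $t\mapsto1/(1+t)$ is $1$-Lipschitz on $[0,\infty)$, we get $\E|\kappa_1-\kappa|\le2\,\E|q_1-\E X|\to0$.
\end{proof}

The next lemma is the law of large numbers. For $0\le i\le m$, where $0$ denotes the fresh sample, let
\[
\psi_i(\w):=(y_i-\w^T\ba_i)^2\qquad\text{or}\qquad\psi_i(\w):=(y_i-\w^T\ba_i)(y_i-\bw^T\ba_i).
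\]

\begin{lemma}\label{lem:lln}
For either choice, the sequence $\psi_1(\hw_{\setminus1})$ is uniformly integrable, and
\[
\E\Big|\frac1m\sum_{i=1}^m\psi_i(\hw_{\setminus i})-\E_0\psi_0(\hw)\Big|\to0 .
\]
\end{lemma}

\begin{proof}
\emph{Uniform integrability.} Let $\zeta:=\bgamma^T\x/\sqrt{1+\theta}$, a standard Gaussian variable, and put $\bb:=\E[\zeta\ba]$ and $\hat\bb:=\frac1m\sum_i\zeta_i\ba_i$. Each coordinate of $\sqrt m(\hat\bb-\bb)$ is a normalized sum of independent centered variables with bounded moments. It has bounded moments, uniformly in the coordinate, as one sees by expanding an even power. Since $k=\bigO(m)$, so does $\|\hat\bb-\bb\|$. By Cauchy--Schwarz and \eqref{eq:ridge},
\[
|\bb^T\hw|\le|\hat\bb^T\hw|+\|\hat\bb-\bb\|\,\|\hw\|\le\Big(\frac Ym\sum_i\zeta_i^2\Big)^{1/2}+\|\hat\bb-\bb\|\sqrt{Y/\lambda}.
\]
Lemma~\ref{lem:cov} gives $\Sig\preceq\bb\bb^T+C\I$, so $\|\hw\|^2+\hw^T\Sig\hw$ has bounded moments. The same holds for $\hw_{\setminus1}$, and for $\bw$ by \eqref{eq:barw}. By Lemma~\ref{lem:features}(b), $\psi_0(\hw)$ and $\psi_1(\hw_{\setminus1})$ are uniformly integrable.

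\emph{Stability.} By \eqref{eq:loo}, $\ba_0^T(\hw-\hw_{\setminus1})=r_1\cdot\frac1m\ba_0^T\Q_{\setminus1}\ba_1$. Exchangeability gives $\E r_1^2\le\E\cT\le\E y^2$, and independence gives
\[
\E\big(\tfrac1m\ba_0^T\Q_{\setminus1}\ba_1\big)^2=\frac1{m^2}\,\E\tr\big[(\Sig\Q_{\setminus1})^2\big]\le\frac{k\|\Sig\|^2}{m^2\lambda^2}\to0 .
\]
Hence $\ba_0^T(\hw-\hw_{\setminus1})\toP0$, and likewise $\ba_0^T(\hw_{\setminus1}-\hw_{\setminus1,2})\toP0$. The residuals on the fresh sample are bounded in $L^2$, so
\begin{equation}\label{eq:stable}
\psi_0(\hw)-\psi_0(\hw_{\setminus1})\toP0,\qquad\psi_0(\hw_{\setminus1})-\psi_0(\hw_{\setminus1,2})\toP0 .
\end{equation}

\emph{Averaging.} By uniform integrability, it suffices to prove the limit with every $\psi_i$ clipped to a fixed interval $[-B,B]$. For the clipped functions, \eqref{eq:stable} holds in $L^1$. Put $X_i:=\psi_i(\hw_{\setminus i})-\E_0\psi_0(\hw_{\setminus i})$, and let $X_1'$ be $X_1$ with $\hw_{\setminus1,2}$ in place of $\hw_{\setminus1}$. The second limit in \eqref{eq:stable} gives $\E|X_1-X_1'|\to0$. Now $X_1'$ does not depend on sample $2$, while $X_2$ has mean zero given the other samples. So $\E[X_1'X_2]=0$, and
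\[
\E\Big(\frac1m\sum_iX_i\Big)^2\le\frac{4B^2}m+2B\,\E|X_1-X_1'|\to0 .
\]
The first limit in \eqref{eq:stable} lets us replace each $\E_0\psi_0(\hw_{\setminus i})$ by $\E_0\psi_0(\hw)$.
\end{proof}

\paragraph{Proof of \eqref{eq:A}}
The two normal equations are
\[
\frac1m\sum_ir_i\ba_i=\lambda\hw,\qquad\kappa\,\E_0[(y_0-\bw^T\ba_0)\ba_0]=\lambda\bw .
\]
They say that the affine functions
\[
\w\mapsto\frac1m\sum_ir_i(y_i-\w^T\ba_i)+\lambda\hw^T\w,\qquad
\w\mapsto\kappa\,\E_0\big[(y_0-\bw^T\ba_0)(y_0-\w^T\ba_0)\big]+\lambda\bw^T\w
\]
are constant. The first equals $\cT$ at $\hw$, and the second equals $\bar\cT$ at $\bw$. Evaluate the first at $\bw$ and the second at $\hw$, and subtract. The penalty terms cancel, which proves \eqref{eq:key}.

With the second choice of $\psi$, and $r_i=\kappa_ie_i$, this identity reads
\[
\cT-\bar\cT=\frac1m\sum_i\kappa_i\psi_i(\hw_{\setminus i})-\kappa\,\E_0\psi_0(\hw).
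\]
Since $|\kappa_1-\kappa|\le1$, Lemma~\ref{lem:kappa} and uniform integrability give $\E|(\kappa_1-\kappa)\psi_1(\hw_{\setminus1})|\to0$. We may therefore replace each $\kappa_i$ by $\kappa$, and Lemma~\ref{lem:lln} yields
\begin{equation}\label{eq:L1}
\E|\cT-\bar\cT|\to0 .
\end{equation}

\paragraph{Proof of \eqref{eq:B}}
With the first choice of $\psi$,
\[
\cT-\lambda\|\hw\|^2-\kappa^2\cG=\frac1m\sum_i\kappa_i^2\psi_i(\hw_{\setminus i})-\kappa^2\,\E_0\psi_0(\hw).
\]
This tends to zero in $L^1$ for the same reason.

\paragraph{Proof of \eqref{eq:C}}
Take the $j$-th coordinate of $\ba$ as the label. Then \eqref{eq:ridge} and its population version give
\[
\cT=(\bS-\bS\Q\bS)_{jj}=\lambda(\bS\Q)_{jj},\qquad
\bar\cT=\lambda\big(\kappa\Sig(\kappa\Sig+\lambda\I)^{-1}\big)_{jj}.
\]
The limit \eqref{eq:L1} holds for every choice $j=j(n)$, hence uniformly in $j$. Summing over $j$ and dividing by $m\lambda$ gives
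\[
\tfrac1m\,\E\tr(\bS\Q)=\Psi(\kappa)-\kappa+o(1).
\]
By the third identity in \eqref{eq:loo}, the left side equals $1-\kappa$. \qed

\section{Admissible Feature Matrices}\label{app:adm}

Let $\varepsilon:=n^{-1/2}\log n$, so that $(1+\theta)\varepsilon\to0$. We call $\F$ \emph{admissible} if
\[
\|\F\|\le1+2\sqrt{k/n},\qquad\max_{i,j}|(\K-\I)_{ij}|\le\varepsilon,\qquad\max_i|\eta_i|\le n^{-1/4}.
\]
In that case $\|\K\|\le(1+\theta)\|\F\|^2=o(1/\varepsilon)$.

\begin{lemma}\label{lem:adm}
The matrix $\F$ is admissible with probability tending to one.
\end{lemma}

\begin{proof}
We use two standard bounds~\cite{V}. A standard Gaussian $k\times n$ matrix has norm at most $\sqrt n+\sqrt k+t$ with probability at least $1-2e^{-ct^2}$; taking $t=\sqrt k$ gives the first condition. Bernstein's inequality gives $\Prob(|\f_i^T\f_j-\E\f_i^T\f_j|>t)\le2e^{-cnt^2}$ for $0<t\le1$.

The variables $\f_i^T\bgamma$ and $\eta_i$ are centered Gaussians with variances at most $1/n$ and $(1+\theta)/n$. By a union bound, with probability tending to one, for all $i,j$,
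\[
|\f_i^T\f_j-\E\f_i^T\f_j|\le\varepsilon/2,\qquad|\f_i^T\bgamma|\le\varepsilon,\qquad|\eta_i|\le\sqrt{1+\theta}\,\varepsilon=o(n^{-1/4}).
\]
Then $|(\K-\I)_{ij}|\le\varepsilon/2+\theta/n+\theta\varepsilon^2\le\varepsilon$ for large $n$.
\end{proof}

\section{Equivalence of Covariance Matrices}\label{app:cov}

\begin{lemma}\label{lem:cov}
Along admissible matrices, every activation satisfying S.6 has
\[
\|\Sig-\mu_1^2\K-\mu_*^2\I\|\to0\qquad\text{and}\qquad\Sig\preceq\bb\bb^T+C\I,
\]
where $\bb=\E[\zeta\ba]$ and $\zeta=\bgamma^T\x/\sqrt{1+\theta}$.
\end{lemma}

\begin{proof}
The functions $\ell(d):=\E[Z\varphi(dZ)]/d$ and $\E\varphi(dZ)^2$ are smooth in $d>0$, because the substitution $t=dZ$ moves $d$ from $\varphi$ into the Gaussian density. Let $d_i:=\sqrt{K_{ii}}=1+\bigO(\varepsilon)$ and $\D:=\diag(\ell(d_i))$, so that $\|\D-\mu_1\I\|=\bigO(\varepsilon)$.

For $i\ne j$, apply \eqref{eq:mehler} to $u_i/d_i$ and $u_j/d_j$, whose correlation is $K_{ij}/(d_id_j)$. This gives $\Sigma_{ij}=(\D\K\D)_{ij}+\bigO(\varepsilon^3)$. On the diagonal, $\Sigma_{ii}=\E\varphi(d_iZ)^2+\nu^2=(\D\K\D)_{ii}+\mu_*^2+\bigO(\varepsilon)$. Bounding the norm by the largest absolute row sum, we obtain
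\[
\|\Sig-\D\K\D-\mu_*^2\I\|=\bigO(\varepsilon+k\varepsilon^3)\to0 .
\]
The first claim follows, since $\|\D\K\D-\mu_1^2\K\|=\bigO(\varepsilon\|\K\|)\to0$.

For the second, $\E[\zeta\mid u_i]=\sqrt{1+\theta}\,(\f_i^T\bgamma)\,u_i/d_i^2$ gives $\bb=\sqrt{1+\theta}\,\D\F\bgamma$. Hence $\D\K\D\preceq\D\F\F^T\D+\bb\bb^T$, and $\|\D\F\|=\bigO(1)$.
\end{proof}

\section{Equivalence of Cross-Covariance Vectors}

\begin{lemma}\label{lem:cross}
Along admissible matrices, under S.3 and S.6, $\|\bs-\mu_1\tilde\mu_1\veta\|\to0$.
\end{lemma}

\begin{proof}
Keep $d_i$ and $\ell$ from the preceding proof. The variable $u_i/d_i$ and the argument of $\sigma_*$ are standard Gaussians with correlation $\eta_i/d_i$. By \eqref{eq:mehler},
\[
s_i=\ell(d_i)\tilde\mu_1\eta_i+\bigO(|\eta_i|^3)=\mu_1\tilde\mu_1\eta_i+\bigO(n^{-3/4}\log n),
\]
uniformly in $i$. The norm of the error is therefore $\bigO(n^{-1/4}\log n)$.
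\end{proof}

\section{Existence of the Limits}\label{app:limits}

We prove Theorem~\ref{thm:univ}(iii). By (i) and (ii), it suffices to show that the errors of one activation converge.

\paragraph{Under S.8}
This is the usual argument \cite{HL,DD}. The training error $\Phi(0,0)/m$ converges by assumption. The inequality
\[
\Phi(\tau_1,\tau_2)\le\Phi(0,0)+\tau_1k\,\hw^T\Sig\hw+\tau_2k\,\bs^T\hw
\]
places $\hw^T\Sig\hw$ and $\bs^T\hw$ between the right and left difference quotients of $\Phi/k$ at the origin. They therefore converge in probability to the partial derivatives of the limit of $\Phi/k$, and so $\cG$ converges.

\paragraph{When $\theta$ and $\theta\alpha^2$ have limits}
By parts (i) and (ii) of Theorem~\ref{thm:poly}, we may take the noisy linear activation. Then $\Sig=\mu_1^2\K+\mu_*^2\I$ and $\bs=\mu_1\tilde\mu_1\veta$ exactly.

The Marchenko--Pastur theorem for Gaussian matrices~\cite{MP} says that the spectral distributions of $\F\F^T$ and $\F^T\F$ converge weakly in probability to deterministic laws, neither of which is concentrated at zero. Since $\K-\F\F^T$ has rank one, $\Psi$ converges pointwise in probability to a continuous, strictly increasing function. By \eqref{eq:C}, $\kappa\toP\kappa_\infty$ for a constant $\kappa_\infty>0$.

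Put $\chi:=\mu_1^2/(\mu_*^2+\lambda/\kappa)$, $\N:=(\I+\chi\F^T\F)^{-1}$ and $\varrho:=1/(1+\theta\alpha^2)$. Solve \eqref{eq:pop}, apply the Woodbury formula, and then apply the Sherman--Morrison formula with $\bC^{-1}=\I-\frac\theta{1+\theta}\bgamma\bgamma^T$:
\begin{align*}
\bar\cT/\kappa&=\E y^2-\tilde\mu_1^2\,\chi\,\veta^T(\I+\chi\K)^{-1}\veta\\
&=\E y^2-\tilde\mu_1^2+\tilde\mu_1^2\varrho\,\bxi^T(\bC^{-1}+\chi\F^T\F)^{-1}\bxi\\
&=\E y^2-\tilde\mu_1^2+\tilde\mu_1^2\varrho\Big(\bxi^T\N\bxi+\frac{\theta(\bxi^T\N\bgamma)^2}{1+\theta(1-\bgamma^T\N\bgamma)}\Big).
\end{align*}
Replacing $\chi$ by its limit changes $\N$ by $o_\Prob(1)$ in norm. The resulting matrix has norm at most one and an orthogonally invariant law, and its normalized trace tends in probability to a constant $g\in(0,1]$. Given its eigenvalues, its quadratic form at a fixed unit vector has that normalized trace as mean and has variance $\bigO(1/n)$. With polarization, this shows that $\bxi^T\N\bxi-g$, $\bgamma^T\N\bgamma-g$ and $\bxi^T\N\bgamma-g\alpha$ tend to zero in probability. If $\mu_1\ne0$ then $g<1$, and if $\mu_1=0$ then $\N=\I$ exactly. In both cases \eqref{eq:A} gives
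\begin{equation}\label{eq:limit}
\cT=\kappa_\infty\Big[\E y^2-\tilde\mu_1^2+\tilde\mu_1^2\Big(\varrho g+\frac{(1-\varrho)g^2}{1+\theta(1-g)}\Big)\Big]+o_\Prob(1).
\end{equation}
This formula uses only S.1--S.6, and $\kappa_\infty$ and $g$ do not depend on $\theta$ or $\alpha$.

If $\theta$ and $\theta\alpha^2$ have limits in $[0,\infty]$, then \eqref{eq:limit} shows that $\cT$ converges in probability to a constant for every $\lambda$. By \eqref{eq:deriv}, the limits of its difference quotients are Cauchy as $h\to0$, and $\|\hw\|^2$ converges in probability to their limit. By \eqref{eq:B}, $\cG$ converges as well. \qed

\paragraph{An example without a limit}
Let $\beta>0$ and $\mu_1\tilde\mu_1\ne0$. Take $\alpha=0$ for even $n$ and $\alpha=1$ for odd $n$. Then S.1--S.6 hold, but by \eqref{eq:limit} the limits of $\cT$ along even and odd $n$ differ by $\kappa_\infty\tilde\mu_1^2g>0$.

\end{document}
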